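\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\CD}{{}^C_0D_t^{\alpha}}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\osc}{\operatorname{osc}}
\begin{document}

\begin{center}
{\LARGE\bf Maximal $L^p$-regularity for a weakly singular\\[0.4ex]
Volterra equation with an arbitrary maximal\\[0.5ex]
monotone operator in Hilbert space}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\noindent{\bf Abstract:}
Let $\alpha\in(0,1)$ and let $A$ be a maximal monotone operator on a real Hilbert space $H$. We consider
$$
u(t)=u_0+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}\big(f(s)-g(s)\big)\dd s,\qquad g(t)\in Au(t),
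$$
the integrated form of the Caputo system $\CD u+Au\ni f$. We prove that this nonlinear problem has maximal $L^p$-regularity for every $p\in(1,\infty)$ and every Muckenhoupt weight $\omega\in\mathcal A_p$. A solution with $\CD u$ and $g$ in $L^p(\omega)$ exists if and only if $f$ and $t\mapsto A_{t^\alpha}u_0$ belong to $L^p(\omega)$, where $A_\mu$ is the Yosida approximation. The corresponding two-sided estimate is uniform in $A$, in $H$ and in the length of the time interval. The operator need not be a gradient, coercive or continuous, and the statement is false for $\alpha=1$. The uniform estimate fails at $p=1$ and $p=\infty$, where we prove a weak-type bound and a BMO bound. When $0\in Au_0$, the best constant in $L^2$ is $1/\cos(\alpha\pi/2)$. Two parts of the argument hold for Lipschitz accretive maps on any Banach space, with no dependence on the Lipschitz constant: a pointwise bound for the increments of the solution, and the passage from one exponent $p$ to all others.
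\vspace{3mm}

\section{Introduction}

Lyapunov's method for Caputo systems \cite{LCP} leads to the scalar equation
\begin{equation}\label{scalar}
V(t)=V_0-\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}h(V(s))\dd s,\qquad 0<\alpha<1,\quad V_0>0,
\end{equation}
in which $h$ is only known to be a class-$\mathcal K$ function. Shi and Zhou \cite{SZ} have analysed \eqref{scalar} at this level of generality, and two of their conclusions do not depend on the shape of $h$. The restoring term obeys $h(V(t))\sim V_0t^{-\alpha}/\Gamma(1-\alpha)$ as $t\to\infty$ \cite[Theorem 4.5]{SZ}. The increments of $V$ are no larger than those of the solution with frozen right-hand side:
\begin{equation}\label{SZincr}
|V(t)-V(s)|\le\frac{h(V_0)}{\Gamma(1+\alpha)}\,|t^\alpha-s^\alpha|,
\end{equation}
see the proof of \cite[Theorem 4.4]{SZ}.

We ask whether monotonicity alone still controls the restoring term when the state is a vector and a disturbance is present. The multidimensional counterpart of an increasing function is a maximal monotone operator $A$ on a Hilbert space $H$, and \eqref{scalar} becomes
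\begin{equation}\label{main}
u(t)=u_0+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}\big(f(s)-g(s)\big)\dd s,\quad g(t)\in Au(t),\quad\text{a.e. on }(0,T).
\end{equation}
For a system starting at an equilibrium, the question is whether
\begin{equation}\label{gain}
\|\CD u\|_{L^p(0,T;H)}+\|g\|_{L^p(0,T;H)}\le C(\alpha,p)\,\|f\|_{L^p(0,T;H)} .
\end{equation}
In the language of control, \eqref{gain} bounds the $L^p$ gain from the disturbance to the feedback, however stiff or discontinuous the feedback is. In the theory of evolution equations it is called maximal $L^p$-regularity. For $\alpha=1$ it already fails for plane rotations.

There are two difficulties. In one dimension one can multiply the equation by $|h(u)|^{p-2}h(u)$ and use the fractional inequality for convex functions. For systems this multiplier has no convex potential, and $A$ itself need not have one. Secondly, the map $f\mapsto g$ is nonlinear. The linear theory splits $f$ into pieces, adds the responses and uses duality, and none of these operations is available here.

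We describe the closest earlier results. For linear $A$, maximal $L^p$-regularity of fractional equations follows from operator-valued multiplier theorems; see Bajlekova \cite{Baj} and Zacher \cite{Zacher}, and \cite{CEMY} for the time-fractional Schr\"odinger equation. The models for these results are de Simon's theorem \cite{deSimon} and the independence of $p$ for linear first-order equations \cite{Dore}. For nonlinear $m$-accretive operators, generalized solutions were constructed by Gripenberg \cite{Grip} and by Cockburn, Gripenberg and Londen \cite{CGL}. Their regularity under additional hypotheses on the data is studied in \cite{Grip,CL,GCL,JW}. Akagi \cite{Akagi} obtained strong solutions with an $L^2$ estimate when $A$ is the subdifferential of a convex energy and $u_0$ has finite energy; nonconvex energies are treated in \cite{AN}. The variational theory of Liu, R\"ockner and da Silva \cite{LRS} allows non-gradient operators under coercivity and growth conditions, and places $Au$ in a dual space larger than $H$. We know of no earlier proof of \eqref{gain} for general maximal monotone operators and $p\ne2$.

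Our main result, Theorem \ref{thm-main}, proves \eqref{gain} for every $\alpha\in(0,1)$, every $p\in(1,\infty)$ and every maximal monotone operator on a Hilbert space. It allows Muckenhoupt weights and identifies the admissible initial values exactly. Theorem \ref{thm-end} gives the endpoint estimates and the best constant for $p=2$. In particular, for any $u_0\in H$ and any integrable $f$, the generalized solution lies in the domain of $A$ at almost every time.

The proof has three main ingredients. The first is a substitute for \eqref{SZincr}: the increments of the solution are dominated by the absolute increments of the Abel kernel (Theorem \ref{thm-incr}). We prove it by doubling the time variable. Ley, Topp and Yangari \cite{LTY} used such a doubling to obtain $\alpha$-H\"older bounds for Hamilton--Jacobi equations, and Ignat \cite{Ignat} proved an increment bound for unforced convection--diffusion equations. Our two-time operator is the generator of a basic coupling of jump processes, a device known in probability (cf.\ \cite{LW}). The new point is a barrier that carries an arbitrary integrable forcing term.

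The second ingredient replaces the Calder\'on--Zygmund decomposition. We let a second copy of the system track $u$ by means of a saturated feedback (Lemma \ref{lem-weak}). For $A=0$ this is a form of partial balayage \cite{GS}; for the use of an obstacle problem in weak-type bounds for linear singular integrals, see \cite{OSS}. The third ingredient is a restart of the equation from a suitable point of the graph of the operator (Lemma \ref{lem-local}). It yields a local oscillation estimate, in the spirit of the nonlinear Calder\'on--Zygmund theory begun in \cite{Iwaniec}, to which Lerner's formula \cite{Lerner,Hyt} applies.

Section \ref{sec-pre} contains notation and auxiliary facts. Section \ref{sec-lip} treats Lipschitz accretive maps on a Banach space. There the $L^p$ estimates are conditional on an estimate for one exponent. Section \ref{sec-mm} verifies this condition in Hilbert spaces and removes the Lipschitz hypothesis.

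\section{Preliminaries}\label{sec-pre}

Throughout, $0<\alpha<1$, $X$ is a real Banach space, $H$ is a real Hilbert space, and $T$ is finite unless stated otherwise. For $t>0$ let
$$
k(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad \kappa(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad K(t)=-\kappa'(t)=\frac{\alpha\,t^{-1-\alpha}}{\Gamma(1-\alpha)} .
$$
These kernels, and all functions given on $(0,T)$, are extended by zero to $t\le0$. We have $k*\kappa=1$ on $(0,\infty)$, and \eqref{main} reads $u=u_0+k*(f-g)$.

\begin{definition}
Let $A\subset X\times X$, $u_0\in X$ and $f\in L^1(0,T;X)$. A strong solution of \eqref{main} is a pair $u,g\in L^1(0,T;X)$ satisfying \eqref{main}. Its Caputo derivative is $\CD u=\frac{\mathrm d}{\mathrm dt}\,\kappa*(u-u_0)=f-g$. For $T=\infty$ these conditions are imposed on every bounded interval.
\end{definition}

Suppose that $F(t,x)$ is measurable in $t$ and uniformly Lipschitz in $x$, and that $F(\cdot,0)\in L^p(0,T;X)$ with $1\le p\le\infty$. Then $w=k*F(\cdot,w)$ has a unique solution in $L^p(0,T;X)$. Indeed, $\int_0^\infty e^{-\beta t}k(t)\dd t=\beta^{-\alpha}$, so the contraction principle applies in the norm $\|e^{-\beta t}w\|_{L^p}$ for large $\beta$.

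A functional $\ell\in X^*$ is \emph{norming} for $x\neq0$ if $\|\ell\|=1$ and $\ell(x)=\|x\|$. An operator $A\subset X\times X$ is \emph{accretive} if, whenever $y\in Ax$, $y'\in Ax'$ and $x\ne x'$, some norming functional $\ell$ for $x-x'$ satisfies $\ell(y-y')\ge0$. It is \emph{$m$-accretive} if moreover $I+\mu A$ is onto for all $\mu>0$. In $H$ these notions mean monotone and maximal monotone. We use the following standard facts \cite{Barbu,Brezis}.

Every Lipschitz accretive map $X\to X$ is $m$-accretive. For $m$-accretive $A$ put $J_\mu=(I+\mu A)^{-1}$ and $A_\mu=(I-J_\mu)/\mu$. Then $J_\mu$ is nonexpansive, $A_\mu x\in AJ_\mu x$, and $\|A_\mu x\|$ is non-increasing in $\mu$. In $H$, the map $A_\mu$ is monotone and $1/\mu$-Lipschitz, and $(A_\mu)_\nu=A_{\mu+\nu}$. Furthermore, $\sup_\mu\|A_\mu x\|$ is finite if and only if $x\in D(A)$. It then equals $\|A^0x\|$, where $A^0x$ is the element of least norm in $Ax$.

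Define the Marchaud derivative and its truncation by
$$
\D w(t)=\int_0^\infty\big(w(t)-w(t-z)\big)K(z)\dd z,\qquad
\D_\varepsilon w(t)=\int_\varepsilon^\infty\big(w(t)-w(t-z)\big)K(z)\dd z .
$$
Direct integration gives
$$
\D_\varepsilon k(t)=\frac{\sin\pi\alpha}{\pi}\,\frac{t^\alpha-(t-\varepsilon)_+^\alpha}{\varepsilon^\alpha\,t},\qquad t>0 .
$$
This is $\varepsilon^{-1}\eta(t/\varepsilon)$ for a probability density $\eta$ \cite[\S6.1]{SKM}, and it shows that $\D k(t)=0$ for $t>0$. If $w=k*\varphi$, then $\D_\varepsilon w=(\D_\varepsilon k)*\varphi$. Hence $\D_\varepsilon w\to\varphi$ in $L^p(0,T;X)$ when $\varphi\in L^p(0,T;X)$ and $p<\infty$. If $\varphi$ is Lipschitz on $(-\infty,T]$, then so is $w$, and $\D w=\varphi$ everywhere on $(-\infty,T]$.

The next lemma records two inequalities of a familiar kind.

\begin{lemma}\label{lem-kato}
Let $\varphi\in L^1(0,T;X)$, $w=k*\varphi$ and $E=\{t\in(0,T):w(t)\ne0\}$.
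\begin{enumerate}
\item[\rm(i)] Let $\psi\in L^1(0,T)$. Suppose that for a.e.\ $t\in E$ some norming functional $\ell$ for $w(t)$ satisfies $\ell(\varphi(t))\le\psi(t)$. Then $\kappa(T)\|w\|_{L^1}\le\int_E\psi$.
\item[\rm(ii)] If $X=H$ and $\varphi\in L^2(0,T;H)$, then $\frac12\kappa(T)\|w\|_{L^2}^2\le\int_0^T\langle\varphi,w\rangle$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.}
For $0\le\chi\in L^1(0,T)$ and $\varepsilon<T$, Fubini's theorem gives
\begin{equation}\label{intD}
\int_0^T\D_\varepsilon\chi=\int_0^T\kappa(\max\{\varepsilon,T-t\})\chi(t)\dd t\ge\kappa(T)\int_0^T\chi .
\end{equation}
For a.e.\ $t\in E$ we have $\D_\varepsilon\|w\|(t)\le\ell(\D_\varepsilon w(t))\le\psi(t)+\|\D_\varepsilon w(t)-\varphi(t)\|$. Outside $E$ we have $\D_\varepsilon\|w\|\le0$. Taking $\chi=\|w\|$ in \eqref{intD} and letting $\varepsilon\to0$ proves (i). Part (ii) follows in the same way from $\frac12\D_\varepsilon\|w\|^2\le\langle\D_\varepsilon w,w\rangle$.
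\hfill$\Box$

\medskip
By (i), two strong solutions with the same accretive operator and the same initial value satisfy
\begin{equation}\label{contr}
\kappa(T)\,\|u-\tilde u\|_{L^1}\le\|f-\tilde f\|_{L^1}.
\end{equation}
In particular, strong solutions are unique.

For an interval $Q$ we write $\varphi_Q$ for the mean of $\varphi$ over $Q$, and
$$
\|\varphi\|_{1,\infty;Q}=\sup_{\tau>0}\tau\,|\{t\in Q:\|\varphi(t)\|>\tau\}| .
$$
We denote by $Mf$ the uncentred maximal function of $\|f\|\mathbf 1_{(0,T)}$. For $1<p<\infty$, a weight $\omega$ on $\R$ belongs to the Muckenhoupt class $\mathcal A_p$ if
$$
[\omega]_p:=\sup_Q\ \omega_Q\big((\omega^{-1/(p-1)})_Q\big)^{p-1}<\infty .
$$
Then $M$ is bounded on $L^p(\omega)$, with a bound depending only on $p$ and $[\omega]_p$ \cite{Muck}. By H\"older's inequality, $\omega(Q)\le2^p[\omega]_p\,\omega(E)$ whenever $E\subset Q$ and $|E|\ge|Q|/2$. The norm of $L^p((0,T),\omega\dd t)$ is written $\|\cdot\|_{p,\omega}$. For real measurable $\phi$ put
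$$
\osc(\phi;Q)=\inf\big\{\sigma\ge0:\ |\{t\in Q:|\phi(t)-c|>\sigma\}|\le|Q|/8\ \text{ for some }c\in\R\big\}.
$$
We shall use Lerner's formula \cite{Lerner} in the form given by Hyt\"onen \cite{Hyt}.

\begin{lemma}\label{lem-lerner}
Let $\phi$ be a real measurable function on a bounded interval $Q_0$, and let $c_0$ be a median of $\phi$ on $Q_0$. There are a family $\mathcal S$ of dyadic subintervals of $Q_0$ and pairwise disjoint sets $E_Q\subset Q$, $Q\in\mathcal S$, with $|E_Q|\ge|Q|/2$, such that
$$
|\phi-c_0|\le2\sum_{Q\in\mathcal S}\osc(\phi;Q)\,\mathbf 1_Q\qquad\text{a.e. on }Q_0 .
$$
\end{lemma}

\section{Estimates for Lipschitz accretive maps on a Banach space}\label{sec-lip}

In this section $B:X\to X$ is Lipschitz and accretive, and we study
\begin{equation}\label{eqB}
u=u_0+k*(f-Bu).
\end{equation}
The Lipschitz constant of $B$ does not enter any of the statements. We begin with the counterpart of \eqref{SZincr}.

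\begin{theorem}\label{thm-incr}
There is a constant $L$, depending only on $\alpha$, with the following property. Let $B0=0$, $u_0=0$ and $f\in L^1(0,T;X)$, and let $u$ solve \eqref{eqB}. Then, for all $s,t\in(-\infty,T)$ outside a null set,
\begin{equation}\label{incr}
\|u(t)-u(s)\|\le L\int_0^T|k(t-r)-k(s-r)|\,\|f(r)\|\dd r .
\end{equation}
\end{theorem}
\noindent{\bf Proof.}
It suffices to treat $f\in C_c^\infty((0,T);X)$. Indeed, if $f_n\to f$ in $L^1$, then by \eqref{contr} a subsequence satisfies $u_n\to u$ and $k*\|f_n-f\|\to0$ almost everywhere.

For such $f$, the function $u$ is bounded and continuous, and $u^h=u-u(\cdot-h)$ satisfies
$$
\|u^h\|\le k*\big(h\|f'\|_\infty+\operatorname{Lip}(B)\|u^h\|\big)\qquad\text{on }(0,T).
$$
Estimating in an exponentially weighted supremum norm shows that $u$ is Lipschitz on $(-\infty,T]$. Thus $\D u=f-Bu$ on $(-\infty,T]$. Likewise, with $m=\|f\|$ and $P=k*m$, we have $\D P=m$.

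\noindent{\bf Step 1.} We derive an inequality in two time variables. For a function $\Phi$ on $\{(t,s):s\le t\}$ and for $s<t$, set
\begin{equation}\label{defL}
\begin{aligned}
\LL\Phi(t,s)={}&\kappa(t-s)\Phi(t,s)+\int_s^t\big[\Phi(t,s)-\Phi(r,s)\big]K(t-r)\dd r\\
&+\int_{-\infty}^s\big[\Phi(t,s)-\Phi(t,r)\big]\big[K(s-r)-K(t-r)\big]\dd r .
\end{aligned}
\end{equation}
All kernels in \eqref{defL} are positive. For a function $\psi$ of one variable let $N\psi(t,s)=\int_{-\infty}^s\psi(r)K(t-r)\dd r$. Since $\int_{-\infty}^sK(t-r)\dd r=\kappa(t-s)$, we have
\begin{equation}\label{Lone}
\LL[\psi(t)]=\D\psi(t)+N\psi(t,s),\qquad \LL[\psi(s)]=\D\psi(s)+N\psi(t,s).
\end{equation}
Hence $U(t,s)=u(t)-u(s)$ satisfies $\LL U=\D u(t)-\D u(s)$. Let $\rho=\|U\|$, and suppose $\rho(t,s)>0$. Choose a norming functional $\ell$ for $U(t,s)$ with $\ell(Bu(t)-Bu(s))\ge0$. We have $\ell(U)\le\rho$ everywhere, with equality at $(t,s)$. Therefore
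\begin{equation}\label{sub}
\LL\rho(t,s)\le\ell(\LL U(t,s))\le m(t)+m(s).
\end{equation}

\noindent{\bf Step 2.} We construct the kernel of a barrier. The integral $\int_0^1(r^{\alpha-1}-1)(1-r)^{-2-\alpha}\dd r$ diverges at $r=1$. By monotone convergence we can therefore fix $\gamma=\gamma(\alpha)\in(0,1)$ such that
\begin{equation}\label{gamma}
\int_0^\gamma\big((\gamma/r)^{1-\alpha}-1\big)\,|K'(1-r)|\dd r\ge K(\gamma).
\end{equation}
Put $\theta=\gamma^{1-\alpha}$, $c=2/(1-\theta)$ and $L=(1+\theta)/(1-\theta)$. Define
$$
\Psi(t,s)=c\,\big(k(t)-\theta k(s)\big)_+\quad(0<s\le t),\qquad\Psi(t,s)=0\quad(s\le0),
$$
and $G(t,s)=k(t)+k(s)-\Psi(t,s)$. Thus $\Psi(t,s)>0$ exactly when $0<\gamma t<s\le t$. For $s>0$ we have $G=\min\{k(t)+k(s),\,L(k(s)-k(t))\}$, and for $s\le0$ we have $G=k(t)$. In both cases
\begin{equation}\label{Gbound}
0\le G(t,s)\le L\,|k(t)-k(s)| .
\end{equation}
We claim that
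\begin{equation}\label{LPsi}
\LL\Psi(t,s)\le2Nk(t,s)\qquad\text{for all }s<t .
\end{equation}
Where $\Psi(t,s)=0$, the left side is non-positive because $\Psi\ge0$. Now let $0<\gamma t<s<t$. Write $\Psi=c(Z+Y)$, where $Z(t,s)=k(t)-\theta k(s)$ for all $s\le t$. By \eqref{Lone} and $\D k=0$ on $(0,\infty)$,
$$
c\,\LL Z(t,s)=c(1-\theta)Nk(t,s)=2Nk(t,s).
$$
It remains to prove $\LL Y(t,s)\le0$, and by homogeneity we may take $t=1$. We have $Y(r,s)=0$ for $s\le r\le1$, and
$$
Y(1,r)=\begin{cases}0,&\gamma\le r\le s,\\ k(1)\big((\gamma/r)^{1-\alpha}-1\big),&0<r<\gamma,\\ -k(1),&r\le0.\end{cases}
$$
Consequently
$$
\frac{\LL Y(1,s)}{k(1)}=\kappa(s)-\kappa(1)-\int_0^\gamma\big((\gamma/r)^{1-\alpha}-1\big)\big[K(s-r)-K(1-r)\big]\dd r .
$$
Here $\kappa(s)-\kappa(1)\le(1-s)K(\gamma)$, while $K(s-r)-K(1-r)\ge(1-s)|K'(1-r)|$ by convexity. So \eqref{gamma} gives $\LL Y(1,s)\le0$, and \eqref{LPsi} is proved.

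\noindent{\bf Step 3.} We integrate the kernel against $m$. Let
$$
\Phi(t,s)=\int G(t-r,s-r)m(r)\dd r=P(t)+P(s)-\int\Psi(t-r,s-r)m(r)\dd r .
$$
For fixed $h>0$, the function $\Psi$ is bounded and Lipschitz on $\{t\ge h/2\}$, and $\Psi(t,s)\le c\,k(t-s)$ for $s<t$. Hence the integrals defining $\LL\Psi(\sigma+h,\sigma)$ converge absolutely, with a bound independent of $\sigma$. We may thus apply $\LL$ under the integral sign. Also $NP(t,s)=\int Nk(t-r,s-r)m(r)\dd r$. By \eqref{Lone} and \eqref{LPsi},
\begin{equation}\label{super}
\LL\Phi(t,s)=m(t)+m(s)+\int(2Nk-\LL\Psi)(t-r,s-r)\,m(r)\dd r\ge m(t)+m(s).
\end{equation}

\noindent{\bf Step 4.} We compare $\rho$ and $\Phi$. By Fatou's lemma $\Phi$ is lower semicontinuous. The function $\rho-\Phi$ vanishes on the diagonal and for $t\le0$, and it does not depend on $s$ for $s\le0$. Hence it attains its supremum over $\{s\le t\le T\}$. Suppose that this supremum is positive. At a maximum point we then have $s<t$, $\rho(t,s)>0$ and, by \eqref{defL},
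$$
\LL(\rho-\Phi)(t,s)\ge\kappa(t-s)\,(\rho-\Phi)(t,s)>0 .
$$
This contradicts \eqref{sub} and \eqref{super}. Therefore $\rho\le\Phi$, and \eqref{incr} follows from \eqref{Gbound}.
\hfill$\Box$

\medskip
The remaining results of this section assume an estimate for one exponent.

\begin{definition}\label{def-reg}
The map $B$ is regular with constant $C_0>0$ if there is $q\in(1,\infty)$ such that, for all $T<\infty$, $u_0\in X$ and $f\in L^q(0,T;X)$, the solution of \eqref{eqB} satisfies
$$
\|Bu-Bu_0\|_{L^q(0,T;X)}\le C_0\|f-Bu_0\|_{L^q(0,T;X)} .
$$
\end{definition}

This property is unchanged if $B$ is replaced by $B(x+\cdot)-y$ with $x,y\in X$.

\begin{lemma}\label{lem-weak}
Let $B$ be regular with constant $C_0$. For all $u_0\in X$ and $f\in L^1(0,T;X)$, the solution of \eqref{eqB} satisfies
$$
\|Bu-Bu_0\|_{1,\infty;(0,T)}\le2C_0\|f-Bu_0\|_{L^1}.
$$
\end{lemma}
\noindent{\bf Proof.}
We may assume $u_0=0$ and $B0=0$. Fix $\tau,\delta>0$ and put $\lambda=\tau/C_0$. The saturation $S(x)=\lambda x/\max\{\|x\|,\delta\}$ is Lipschitz, so there is a solution $v$ of
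$$
v=k*(\tilde f-Bv),\qquad\tilde f:=S(u-v).
$$
The tracking error $w=u-v$ satisfies $w=k*\big(f-\tilde f-(Bu-Bv)\big)$. If $w(t)\ne0$, then every norming functional $\ell$ for $w(t)$ has $\ell(\tilde f(t))=\|\tilde f(t)\|$, and one of them has $\ell(Bu(t)-Bv(t))\ge0$. If $w(t)=0$, then $\tilde f(t)=0$. Lemma \ref{lem-kato}(i) with $\psi=\|f\|-\|\tilde f\|$ therefore gives
$$
\|\tilde f\|_{L^1}\le\|f\|_{L^1}.
$$
Moreover $\|\tilde f\|\le\lambda$, with equality on $\{\|w\|\ge\delta\}$. Hence
$$
|\{\|w\|\ge\delta\}|\le\lambda^{-1}\|f\|_{L^1},\qquad
\|Bv\|_{L^q}^q\le C_0^q\|\tilde f\|^q_{L^q}\le C_0^q\lambda^{q-1}\|f\|_{L^1}.
$$
Where $\|w\|<\delta$ we have $\|Bu-Bv\|\le\delta\operatorname{Lip}(B)$. By Chebyshev's inequality,
$$
|\{\|Bu\|>\tau+\delta\operatorname{Lip}(B)\}|\le\Big(\frac1\lambda+\frac{C_0^q\lambda^{q-1}}{\tau^q}\Big)\|f\|_{L^1}=\frac{2C_0}{\tau}\|f\|_{L^1}.
$$
Since $u$ does not depend on $\delta$, we conclude by letting $\delta\to0$.
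\hfill$\Box$

\medskip
We now localize Lemma \ref{lem-weak}. Given $u_0\in X$ and $f\in L^1(0,T;X)$, put
$$
a(t)=\|B_{t^\alpha}u_0\|,\qquad F(t)=Mf(t)+a(t),\qquad t>0 .
$$
The function $a$ is non-increasing.

\begin{lemma}\label{lem-local}
Let $B$ be regular with constant $C_0$, and let $u$ solve \eqref{eqB}. For every interval $Q\subset(0,T)$ there is $y(Q)\in X$ such that
\begin{equation}\label{local}
\|Bu-y(Q)\|_{1,\infty;Q}\le C\,C_0\,|Q|\inf_QF ,
\end{equation}
where $C$ depends only on $\alpha$.
\end{lemma}
\noindent{\bf Proof.}
Write $Q=(b-d,b)$. In this proof $C$ denotes constants depending only on $\alpha$.

\noindent{\bf Step 1.} We remove the initial value. Let $x_0=J_{b^\alpha}u_0$ and $y_0=Bx_0$. Then $u_0-x_0=b^\alpha y_0$ and $\|y_0\|=a(b)$. Since $k*\kappa=1$,
\begin{equation}\label{shift}
u-x_0=k*\big(f_0-(Bu-y_0)\big),\qquad f_0:=f-y_0+b^\alpha\kappa\,y_0\quad\text{on }(0,T).
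\end{equation}
The mean of $b^\alpha\kappa$ over any interval with right endpoint $b$ is at most $1/\Gamma(2-\alpha)$. Hence
$$
m:=\sup_{R\ge d}\frac1R\int_{b-R}^b\|f_0\|\le C\inf_QF .
$$
We rename $u-x_0$, $B(x_0+\cdot)-y_0$ and $f_0$ as $u$, $B$ and $f$. Now $B0=0$ and $u=k*(f-Bu)$ on $(-\infty,T)$. It suffices to prove \eqref{local} with $m$ in place of $\inf_QF$.

\noindent{\bf Step 2.} We show that
\begin{equation}\label{growth}
\int_{b-R}^b\|u-u_Q\|\le CR^{1+\alpha}m\qquad\text{for all }R\ge d .
\end{equation}
Let $I_R=(b-R,b)$. The mean of $|k(t-r)-k(s-r)|$ over $(t,s)\in I_R\times I_R$ vanishes for $r\ge b$. It is at most $CR^{\alpha-1}$ for all $r$, and at most $CR(b-r)^{\alpha-2}$ for $r\le b-2R$. By Theorem \ref{thm-incr},
$$
\frac1R\int_{I_R}\|u-u_{I_R}\|\le CR^{\alpha-1}\int_{I_{2R}}\|f\|+CR\sum_{j\ge1}(2^jR)^{\alpha-2}\int_{I_{2^{j+1}R}}\|f\|\le CR^\alpha m .
$$
In particular $\|u_{I_{R'}}-u_{I_R}\|\le CR^\alpha m$ for $d\le R\le R'\le2R$. Summing over the dyadic scales between $d$ and $R$ gives \eqref{growth}.

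\noindent{\bf Step 3.} We restart the equation at a time $t_0\in(b-2d,b-d)$, which may be negative. Let $\varphi=f-Bu$. For a.e.\ $t_0$ we have $(\kappa*\|u\|)(t_0)<\infty$ and $(\kappa*u)(t_0)=\int_{-\infty}^{t_0}\varphi$. Consider such a $t_0$. For $s<t_0<t$ we have $\kappa(t-s)=\kappa(t_0-s)-\int_{t_0}^tK(r-s)\dd r$. Inserting this in $(\kappa*u)(t)=\int_{-\infty}^t\varphi$ gives, for a.e.\ $t\in(t_0,b)$,
$$
\int_{t_0}^t\kappa(t-s)u(s)\dd s=\int_{t_0}^t\Big(\varphi(r)+\int_{-\infty}^{t_0}u(s)K(r-s)\dd s\Big)\dd r .
$$
Convolve with $k$, differentiate, and use $k*\kappa=1$ to split off the constant $u_Q$. The result is
\begin{equation}\label{restart}
u(t)=u_Q+\int_{t_0}^tk(t-r)\big(\varphi(r)+\mathcal R(r)\big)\dd r,\qquad
\mathcal R(r):=\int_{-\infty}^{t_0}\big(u(s)-u_Q\big)K(r-s)\dd s .
\end{equation}
Put $z=\mathcal R(b)$. For $s<t_0$, the integral $\int_{t_0}^b\big(K(r-s)-K(b-s)\big)\dd r$ is at most $\kappa(t_0-s)$. For $s\le b-4d$ it is at most $Cd^2(b-s)^{-2-\alpha}$. Therefore
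$$
\int_{t_0}^b\|\mathcal R-z\|\le\int_{b-4d}^{t_0}\|u(s)-u_Q\|\kappa(t_0-s)\dd s+Cd^2\int_{-\infty}^{b-4d}\frac{\|u(s)-u_Q\|}{(b-s)^{2+\alpha}}\dd s .
$$
By \eqref{growth} and a dyadic decomposition, the last term is at most $Cdm$. The mean of the first term over $t_0\in(b-2d,b-d)$ is at most $Cd^{-\alpha}\int_{I_{4d}}\|u-u_Q\|\le Cdm$. We can thus fix $t_0$ so that \eqref{restart} holds and
\begin{equation}\label{err}
e:=f+\mathcal R-z\qquad\text{satisfies}\qquad\int_{t_0}^b\|e\|\le Cdm .
\end{equation}

\noindent{\bf Step 4.} We move the pair $(u_Q,z)$ to the graph of $B$. Let $d_1=b-t_0\in(d,2d)$ and $\mu=\Gamma(2-\alpha)d_1^\alpha/2$, so that $\int_0^{d_1}\kappa=d_1/(2\mu)$. Let $x=J_\mu(u_Q+\mu z)$ and $\zeta=\|u_Q-x\|$. Then $Bx=z+(u_Q-x)/\mu$, and \eqref{restart} becomes
\begin{equation}\label{restart2}
u(t)-x=\int_{t_0}^tk(t-r)\big(f_1(r)-(Bu(r)-Bx)\big)\dd r,
\end{equation}
where
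$$
f_1(r)=e(r)+\big(\kappa(r-t_0)-\mu^{-1}\big)(u_Q-x).
$$
If $\ell$ is norming for $u(t)-x$, then
$$
\ell(u_Q-x)\ge\|u(t)-x\|-\|u(t)-u_Q\|\ge\zeta-2\|u(t)-u_Q\| .
$$
By accretivity, Lemma \ref{lem-kato}(i) applies to \eqref{restart2} on $(t_0,b)$ with
$$
\psi(t)=\|e(t)\|+\kappa(t-t_0)\zeta-\mu^{-1}\big(\zeta-2\|u(t)-u_Q\|\big).
$$
Where $u(t)=x$ we have $\|u(t)-u_Q\|=\zeta$, and so $\psi(t)\ge0$. It follows that $\int_{t_0}^b\psi\ge0$. With \eqref{growth} and \eqref{err}, this gives
$$
\frac{d_1}{2\mu}\,\zeta\le\int_{t_0}^b\|e\|+\frac2\mu\int_{t_0}^b\|u-u_Q\|\le Cdm .
$$
Hence $\int_{t_0}^b\|f_1\|\le\int_{t_0}^b\|e\|+\frac{3d_1}{2\mu}\zeta\le Cdm$. Finally, Lemma \ref{lem-weak} applied to \eqref{restart2} yields $\|Bu-Bx\|_{1,\infty;(t_0,b)}\le CC_0\,dm$. As $Q\subset(t_0,b)$, the proof is complete.
\hfill$\Box$

\begin{theorem}\label{thm-banach}
Let $B:X\to X$ be Lipschitz, accretive, and regular with constant $C_0$. Let $u_0\in X$ and $f\in L^1(0,T;X)$, let $u$ solve \eqref{eqB}, and put $g=Bu$. Then:
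\begin{enumerate}
\item[\rm(i)] $\|g\|_{1,\infty;(0,T)}\le C\big(\|f\|_{L^1}+Ta(T)\big)$;
\item[\rm(ii)] $\|g\|_{p,\omega}\le C\big(\|f\|_{p,\omega}+\|a\|_{p,\omega}\big)$ for all $p\in(1,\infty)$ and $\omega\in\mathcal A_p$;
\item[\rm(iii)] $\frac1{|Q|}\int_Q\|g-g_Q\|\le C\big(\|f\|_{L^\infty}+\|a\|_{L^\infty}\big)$ for all intervals $Q\subset(0,T)$.
\end{enumerate}
The constant $C$ depends only on $\alpha$ and $C_0$, and in {\rm(ii)} also on $p$ and $[\omega]_p$.
\end{theorem}
\noindent{\bf Proof.}
{\bf Step 1.} Take $b=T$ in \eqref{shift}. Then $\|y_0\|=a(T)$ and $\|f_0\|_{L^1}\le\|f\|_{L^1}+CTa(T)$, so (i) follows from Lemma \ref{lem-weak}.

\noindent{\bf Step 2.} We prove (ii). For any $y\in X$ we have $\big|\|g-y\|-\|y(Q)-y\|\big|\le\|g-y(Q)\|$. Thus Lemma \ref{lem-local} gives
\begin{equation}\label{oscb}
\osc(\|g-y\|;Q)\le C\inf_QF\qquad\text{for all }y\in X,\ Q\subset(0,T).
\end{equation}
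A median of $\|g\|$ on $(0,T)$ is at most $2\|g\|_{1,\infty;(0,T)}/T$, and by (i) this is at most $C\inf_{(0,T)}F$. Lemma \ref{lem-lerner} now yields the pointwise bound
$$
\|g\|\le CF+C\sum_{Q\in\mathcal S}\big(\inf_QF\big)\mathbf 1_Q\qquad\text{a.e. on }(0,T).
$$
Let $\chi\ge0$ with $\|\chi\|_{p',\omega}=1$, where $p'=p/(p-1)$. Let $M_\omega$ be the dyadic maximal operator on $(0,T)$ for the measure $\omega\dd t$. By Doob's inequality, $\|M_\omega\chi\|_{p',\omega}\le p$. Since $\omega(Q)\le2^p[\omega]_p\,\omega(E_Q)$ and the sets $E_Q$ are disjoint,
$$
\sum_{Q\in\mathcal S}\big(\inf_QF\big)\int_Q\chi\omega\le2^p[\omega]_p\sum_{Q\in\mathcal S}\int_{E_Q}F\,(M_\omega\chi)\,\omega\le2^pp\,[\omega]_p\|F\|_{p,\omega}.
$$
Hence $\|g\|_{p,\omega}\le C\|F\|_{p,\omega}$, and (ii) follows from the boundedness of $M$ on $L^p(\omega)$.

\noindent{\bf Step 3.} We prove (iii). Let $\Lambda=\|f\|_{L^\infty}+\|a\|_{L^\infty}$, so that $F\le\Lambda$ on $(0,T)$. Apply Lemma \ref{lem-lerner} on $Q$ to $\phi=\|g-y(Q)\|$. Its medians are at most $C\Lambda$ by \eqref{local}, and its oscillations are at most $C\Lambda$ by \eqref{oscb}. The total length of the intervals in $\mathcal S$ is at most $2|Q|$. Therefore $\int_Q\|g-g_Q\|\le2\int_Q\phi\le C\Lambda|Q|$.
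\hfill$\Box$

\section{Maximal regularity in Hilbert space under maximal monotonicity only}\label{sec-mm}

We first verify Definition \ref{def-reg} in $H$ with $q=2$. The equation is tested with the symmetric fractional derivative of $u$, because monotonicity gives that pairing a sign even when there is no potential. This step is an elementary Fourier computation, and we claim no priority for it; sums of fractional derivatives and accretive operators were studied in \cite{CL}. Put $\vartheta=\alpha\pi/2$.

\begin{lemma}\label{lem-L2}
Let $B:H\to H$ be Lipschitz and monotone, $u_0\in H$ and $f\in L^2(0,T;H)$. The solution of \eqref{eqB} satisfies
$$
\max\big\{\|\CD u\|_{L^2},\ \|Bu-Bu_0\|_{L^2}\big\}\le\frac1{\cos\vartheta}\,\|f-Bu_0\|_{L^2}.
$$
\end{lemma}
\noindent{\bf Proof.}
We may assume $u_0=0$ and $B0=0$. The solutions for $B+\delta I$ converge to $u$ in $L^2(0,T;H)$ as $\delta\to0$, by the contraction argument of Section \ref{sec-pre}. So we may also assume $\langle Bx,x\rangle\ge\delta\|x\|^2$ for some $\delta>0$.

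Extend $f$ by zero and solve the equation on $(0,\infty)$. Put $g=Bu$ and $\varphi=f-g$. Lemma \ref{lem-kato}(ii) gives $\delta\int_0^{T'}\|u\|^2\le\int_0^{T'}\langle f,u\rangle$ for every $T'$. Hence $u,g,\varphi\in L^2(\R;H)$. Below, $(\cdot,\cdot)$ and $\|\cdot\|_2$ refer to this space.

Take Laplace transforms in $u=k*\varphi$ and pass to the imaginary axis. The Fourier transforms then satisfy $\hat\varphi(\xi)=(i\xi)^\alpha\hat u(\xi)$. Define $v\in L^2(\R;H)$ by $\hat v=|\xi|^\alpha\hat u$. By Plancherel's theorem,
$$
\|v\|_2=\|\varphi\|_2,\qquad(\varphi,v)=\cos\vartheta\,\|\varphi\|_2^2,
$$
and, for some $c_\alpha>0$,
$$
(g,v)=c_\alpha\int_\R\int_\R\langle g(t+h)-g(t),\,u(t+h)-u(t)\rangle\dd t\,\frac{\mathrm dh}{|h|^{1+\alpha}}\ge0 .
$$
The first two identities give $\|\varphi-v\cos\vartheta\|_2=\|\varphi\|_2\sin\vartheta$. Therefore
$$
(\varphi,g)\ge(\varphi-v\cos\vartheta,\,g)\ge-\sin\vartheta\,\|\varphi\|_2\|g\|_2 ,
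$$
and so
$$
\|f\|_2^2\ge\|\varphi\|_2^2+\|g\|_2^2-2\sin\vartheta\,\|\varphi\|_2\|g\|_2\ge\cos^2\vartheta\,\max\{\|\varphi\|_2^2,\|g\|_2^2\}.
$$
Restriction to $(0,T)$ finishes the proof.
\hfill$\Box$

\medskip
From now on $A$ is an arbitrary maximal monotone operator on $H$. For $\mu>0$ let $u_\mu$ solve \eqref{eqB} with $B=A_\mu$, and put $g_\mu=A_\mu u_\mu$. The next lemma is a standard passage to the limit (cf.\ \cite{Grip,CGL}). We prove it because we allow any $u_0\in H$.

\begin{lemma}\label{lem-limit}
Let $u_0\in H$ and $f\in L^1(0,T;H)$. Then $u_\mu$ converges in $L^1(0,T;H)$ as $\mu\to0$. Its limit $u$ is called the generalized solution. If $g_\mu\rightharpoonup g$ weakly in $L^1(0,T;H)$ along a sequence $\mu\to0$, then $(u,g)$ is a strong solution of \eqref{main}.
\end{lemma}
\noindent{\bf Proof.}
Suppose first that $u_0\in D(A)$ and $f\in L^2$. By Lemma \ref{lem-L2}, $g_\mu$ is bounded in $L^2$. Since $g_\mu\in A(u_\mu-\mu g_\mu)$, monotonicity and Lemma \ref{lem-kato}(ii) give
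$$
\tfrac12\kappa(T)\|u_\mu-u_\nu\|_{L^2}^2\le\int_0^T\langle g_\nu-g_\mu,\,u_\mu-u_\nu\rangle\le\int_0^T\langle g_\nu-g_\mu,\,\mu g_\mu-\nu g_\nu\rangle\le C(\mu+\nu).
$$
For general data fix $x\in D(A)$. The functions $u_\mu$ do not change if $(u_0,f)$ is replaced by $(x,\,f+\kappa\,(u_0-x))$. Approximate the new forcing term in $L^1$ by $L^2$ functions. As \eqref{contr} is uniform in $\mu$, the family $u_\mu$ is Cauchy in $L^1$.

Now let $g_\mu\rightharpoonup g$. Then $u=u_0+k*(f-g)$, and $J_\mu u_\mu=u_\mu-\mu g_\mu\to u$ in $L^1$. Put $x(t)=J_1(u(t)+g(t))$ and $y=u+g-x$, so that $y(t)\in Ax(t)$. Pass to a subsequence that converges almost everywhere. By Egorov's theorem there are sets $E\subset(0,T)$, with complement of arbitrarily small measure, on which $J_\mu u_\mu\to u$ uniformly and $u,g$ are bounded. Then
$$
0\le\int_E\langle g_\mu-y,\,J_\mu u_\mu-x\rangle\longrightarrow\int_E\langle g-y,\,u-x\rangle=-\int_E\|u-x\|^2 .
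$$
Hence $u=x$ and $g=y\in Au$ almost everywhere.
\hfill$\Box$

\medskip
We can now state the main result.

\begin{theorem}\label{thm-main}
Let $0<\alpha<1$, and let $A$ be a maximal monotone operator on a real Hilbert space $H$. Let $0<T\le\infty$, $1<p<\infty$ and $\omega\in\mathcal A_p$. Let $u_0\in H$, let $f:(0,T)\to H$ be integrable on bounded intervals, and put $a(t)=\|A_{t^\alpha}u_0\|$. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\|f\|_{p,\omega}+\|a\|_{p,\omega}<\infty$;
\item[\rm(b)] equation \eqref{main} has a strong solution with $\|\CD u\|_{p,\omega}+\|g\|_{p,\omega}<\infty$.
\end{enumerate}
In this case the strong solution is unique, and
\begin{equation}\label{twosided}
C^{-1}\big(\|f\|_{p,\omega}+\|a\|_{p,\omega}\big)\le\|\CD u\|_{p,\omega}+\|g\|_{p,\omega}\le C\big(\|f\|_{p,\omega}+\|a\|_{p,\omega}\big),
\end{equation}
where $C$ depends only on $\alpha$, $p$ and $[\omega]_p$.
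\end{theorem}
\noindent{\bf Proof.}
Uniqueness follows from \eqref{contr}. By uniqueness and monotone convergence, it suffices to consider finite $T$.

\noindent{\bf Step 1.} Assume (a). By Lemma \ref{lem-L2}, each $A_\mu$ is regular with constant $1/\cos\vartheta$. Moreover
\begin{equation}\label{amu}
\|(A_\mu)_{t^\alpha}u_0\|=\|A_{\mu+t^\alpha}u_0\|\le a(t).
\end{equation}
Theorem \ref{thm-banach}(ii) therefore gives $\|g_\mu\|_{p,\omega}\le C(\|f\|_{p,\omega}+\|a\|_{p,\omega})$ for all $\mu>0$. The space $L^p((0,T),\omega\dd t;H)$ is reflexive and embeds continuously in $L^1(0,T;H)$. Hence $g_\mu\rightharpoonup g$ in both spaces along a sequence $\mu\to0$. By Lemma \ref{lem-limit}, $(u,g)$ is a strong solution. Weak lower semicontinuity of the norm and $\CD u=f-g$ give (b) and the upper bound in \eqref{twosided}.

\noindent{\bf Step 2.} Assume (b), and put $\varphi=\CD u$. Then $f=\varphi+g$, so only $a$ has to be estimated. Since $A_\mu$ is $1/\mu$-Lipschitz,
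\begin{equation}\label{abound}
a(t)\le\|y\|+t^{-\alpha}\|u_0-x\|\qquad\text{whenever }y\in Ax .
\end{equation}
Take $(x,y)=(u(s),g(s))$ and average over $s\in(0,t)$. Because $u-u_0=k*\varphi$, we obtain
$$
a(t)\le\frac1t\int_0^t\|g\|+\frac1{\Gamma(1+\alpha)\,t}\int_0^t\|\varphi\|\le Mg(t)+\frac{M\varphi(t)}{\Gamma(1+\alpha)} .
$$
The boundedness of $M$ on $L^p(\omega)$ gives (a) and the lower bound in \eqref{twosided}.
\hfill$\Box$

\begin{remark}
If $0\in Au_0$, then $a=0$ and \eqref{twosided} contains \eqref{gain}, including the case $T=\infty$. For finite $T$, \eqref{abound} shows that every $u_0\in D(A)$ is admissible. It also shows that every $u_0\in H$ is admissible for the weight $\omega(t)=|t|^\beta$ with $\alpha p-1<\beta<p-1$. In particular, on a finite interval the unweighted theorem requires nothing of $u_0$ when $p<1/\alpha$.
\end{remark}

The next theorem treats the exponents $1$, $2$ and $\infty$.

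\begin{theorem}\label{thm-end}
Let $\alpha$, $A$, $u_0$ and $a$ be as in Theorem \ref{thm-main}, and let $T<\infty$. Below, $C$ depends only on $\alpha$.
\begin{enumerate}
\item[\rm(i)] If $f\in L^1(0,T;H)$, then the generalized solution satisfies $u(t)\in D(A)$ for a.e.\ $t$, and
$$
\|A^0u\|_{1,\infty;(0,T)}\le C\big(\|f\|_{L^1}+Ta(T)\big).
$$
If $0\in Au_0$, the right side can be replaced by $2\|f\|_{L^1}/\cos(\alpha\pi/2)$.
\item[\rm(ii)] If $f\in L^2(0,T;H)$ and $0\in Au_0$, then the strong solution satisfies
$$
\max\big\{\|\CD u\|_{L^2},\|g\|_{L^2}\big\}\le\frac{\|f\|_{L^2}}{\cos(\alpha\pi/2)} .
$$
No smaller constant is valid for all linear monotone operators on $\R^2$.
\item[\rm(iii)] If $f\in L^\infty(0,T;H)$ and $u_0\in D(A)$, then the strong solution satisfies
$$
\sup_{Q\subset(0,T)}\frac1{|Q|}\int_Q\|g-g_Q\|\le C\big(\|f\|_{L^\infty}+\|A^0u_0\|\big).
$$
\end{enumerate}
\end{theorem}
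\noindent{\bf Proof.}
{\bf Step 1.} Choose $\mu_n\to0$ such that $u_{\mu_n}\to u$ almost everywhere. At a point of convergence, and for every $\nu>0$,
$$
\|A_\nu u(t)\|=\lim_n\|A_\nu u_{\mu_n}(t)\|\le\liminf_n\|g_{\mu_n}(t)\|=:\phi(t).
$$
By Fatou's lemma, $|\{\phi>\tau\}|\le\liminf_n|\{\|g_{\mu_n}\|>\tau\}|$. Theorem \ref{thm-banach}(i) and \eqref{amu} thus give the first bound in (i) for $\phi$. In particular $\phi$ is finite almost everywhere. Wherever it is finite, $u(t)\in D(A)$ and $\|A^0u(t)\|\le\phi(t)$. If $0\in Au_0$, then $A_\mu u_0=0$, and Lemma \ref{lem-weak} gives the explicit constant. This proves (i).

\noindent{\bf Step 2.} Under the hypotheses of (ii) or (iii), Theorem \ref{thm-main} applies with $p=2$ and $\omega=1$, and $g$ is a weak $L^2$ limit of functions $g_\mu$. The stated bounds hold for $g_\mu$, by Lemma \ref{lem-L2} in case (ii), and by Theorem \ref{thm-banach}(iii) and \eqref{amu} in case (iii). Their left sides are convex continuous functionals of $g\in L^2$, so the bounds pass to the limit.

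\noindent{\bf Step 3.} We show that the constant in (ii) is optimal. Identify $\R^2$ with $\mathbb C$, and take $Ax=-ix$ and $u_0=0$. On $(0,\infty)$, the map $f\mapsto g$ multiplies Laplace transforms by $-i/(z^\alpha-i)$. By the Paley--Wiener theorem its norm on $L^2(0,\infty)$ is $\sup_{\operatorname{Re}z>0}|z^\alpha-i|^{-1}$. The distance from $i$ to the sector $\{|\arg\zeta|<\vartheta\}$ is $\cos\vartheta$, so this norm equals $1/\cos\vartheta$. By rescaling time, the norms on $L^2(0,T)$ for the operators $-i\sigma$ tend to this value as $\sigma\to\infty$.
\hfill$\Box$

\begin{remark}
The restrictions $\alpha<1$ and $1<p<\infty$ in \eqref{gain} are needed. For $\alpha=1$, the solution of $u'-i\sigma u=e^{i\sigma t}$ with $u(0)=0$ has $|g(t)|=\sigma t$, while $|f|=1$.

For $p=\infty$, take $T=1$, $H=\R^N$, $u_0=0$ and $Ae_n=2^{n\alpha}e_n$. Let $f=e_n$ on $(1-2^{1-n},1-2^{-n})$ for $1\le n\le N$, and $f=0$ elsewhere. Then $g$ is continuous. By the variation-of-constants formula, each coordinate of $g(1)$ equals $E_\alpha(-1)-E_\alpha(-2^\alpha)>0$, where $E_\alpha$ is the Mittag-Leffler function. Hence $\|g\|_{L^\infty}\ge c\sqrt N$, although $\|f\|_{L^\infty}=1$. Since this $A$ is linear and symmetric, duality and time reversal exclude a uniform bound for $p=1$ as well.
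\end{remark}

\begin{remark}
We give two examples. First, every continuous monotone map $h:\R^n\to\R^n$ is maximal monotone. If $h(0)=0$, the solution of $\CD x=-h(x)+f(t)$ with $x(0)=0$ therefore satisfies
$$
\|h(x)\|_{L^p(0,\infty)}\le C(\alpha,p)\|f\|_{L^p(0,\infty)},\qquad 1<p<\infty,
$$
with a constant independent of $h$ and of $n$.

Next, let $\Omega\subset\R^n$ be open and bounded, and let $1<r<\infty$. Let $\mathbf a(x,\xi)$ be a Carath\'eodory vector field that is monotone in $\xi$ and satisfies $|\mathbf a(x,\xi)|\le c_1|\xi|^{r-1}$ and $\mathbf a(x,\xi)\cdot\xi\ge c_2|\xi|^r$ with $c_1,c_2>0$. By the Minty--Browder theorem on $W_0^{1,r}(\Omega)\cap L^2(\Omega)$, the Dirichlet operator $-\operatorname{div}\mathbf a(x,\nabla u)$ is maximal monotone on $L^2(\Omega)$. The solution of $\CD u-\operatorname{div}\mathbf a(x,\nabla u)=f$ with $u_0=0$ thus satisfies
$$
\|\CD u\|_{L^p(0,T;L^2(\Omega))}+\|\operatorname{div}\mathbf a(x,\nabla u)\|_{L^p(0,T;L^2(\Omega))}\le C(\alpha,p)\|f\|_{L^p(0,T;L^2(\Omega))}
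$$
for $1<p<\infty$. The field $\mathbf a$ need not be differentiable or have a potential, and no regularity of $\partial\Omega$ is required.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Akagi} G. Akagi, Fractional flows driven by subdifferentials in Hilbert spaces, {\it Israel J. Math.}, 234(2019), 809--862.

\bibitem{AN} G. Akagi and Y. Nakajima, Time-fractional gradient flows for nonconvex energies in Hilbert spaces, arXiv:2501.08059.

\bibitem{Baj} E. G. Bajlekova, {\it Fractional Evolution Equations in Banach Spaces}, Ph.D. thesis, Technische Universiteit Eindhoven, 2001.

\bibitem{Barbu} V. Barbu, {\it Nonlinear Differential Equations of Monotone Types in Banach Spaces}, Springer, 2010.

\bibitem{Brezis} H. Brezis, {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{CEMY} S. E. Chorfi, F. Et-tahri, L. Maniar and M. Yamamoto, Maximal regularity for time-fractional Schr\"odinger equations and application to nonlinear equations, arXiv:2603.16726.

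\bibitem{CL} Ph. Cl\'ement and S.-O. Londen, On the sum of fractional derivatives and $m$-accretive operators, in: {\it Partial Differential Equations: Models in Physics and Biology}, Akademie Verlag, 1994.

\bibitem{CGL} B. Cockburn, G. Gripenberg and S.-O. Londen, On convergence to entropy solutions of a single conservation law, {\it J. Differential Equations}, 128(1996), 206--251.

\bibitem{deSimon} L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine, {\it Rend. Sem. Mat. Univ. Padova}, 34(1964), 205--223.

\bibitem{Dore} G. Dore, $L^p$ regularity for abstract differential equations, in: {\it Lecture Notes in Math.} 1540, Springer, 1993, 25--38.

\bibitem{Grip} G. Gripenberg, Volterra integro-differential equations with accretive nonlinearity, {\it J. Differential Equations}, 60(1985), 57--79.

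\bibitem{GCL} G. Gripenberg, Ph. Cl\'ement and S.-O. Londen, Smoothness in fractional evolution equations and conservation laws, {\it Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 29(2000), 231--251.

\bibitem{GS} B. Gustafsson and M. Sakai, Properties of some balayage operators, with applications to quadrature domains and moving boundary problems, {\it Nonlinear Anal.}, 22(1994), 1221--1245.

\bibitem{Hyt} T. P. Hyt\"onen, The $A_2$ theorem: remarks and complements, {\it Contemp. Math.}, 612(2014), 91--106.

\bibitem{Ignat} L. I. Ignat, Energy methods and optimal decay for time-fractional equations, arXiv:2611.07185.

\bibitem{Iwaniec} T. Iwaniec, Projections onto gradient fields and $L^p$-estimates for degenerated elliptic operators, {\it Studia Math.}, 75(1983), 293--312.

\bibitem{JW} V. G. Jakubowski and P. Wittbold, Regularity of solutions of nonlinear Volterra equations, {\it J. Evol. Equ.}, 3(2003), 303--319.

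\bibitem{Lerner} A. K. Lerner, A pointwise estimate for the local sharp maximal function with applications to singular integrals, {\it Bull. London Math. Soc.}, 42(2010), 843--856.

\bibitem{LTY} O. Ley, E. Topp and M. Yangari, Some results for the large time behavior of Hamilton--Jacobi equations with Caputo time derivative, arXiv:1906.06625.

\bibitem{LCP} Y. Li, Y. Q. Chen and I. Podlubny, Mittag-Leffler stability of fractional order nonlinear dynamic systems, {\it Automatica}, 45(2009), 1965--1969.

\bibitem{LRS} W. Liu, M. R\"ockner and J. L. da Silva, Strong dissipativity of generalized time-fractional derivatives and quasi-linear (stochastic) partial differential equations, {\it J. Funct. Anal.}, 281(2021), 109135.

\bibitem{LW} D. Luo and J. Wang, Refined basic couplings and Wasserstein-type distances for SDEs with L\'evy noises, {\it Stochastic Process. Appl.}, 129(2019), 3129--3173.

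\bibitem{Muck} B. Muckenhoupt, Weighted norm inequalities for the Hardy maximal function, {\it Trans. Amer. Math. Soc.}, 165(1972), 207--226.

\bibitem{OSS} Y. Ouyang, D. Spector and C. B. Stockdale, A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform, preprint.

\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev, {\it Fractional Integrals and Derivatives}, Gordon and Breach, 1993.

\bibitem{SZ} Z. Shi and H.-C. Zhou, A weakly singular Volterra integral equation and the fractional Lyapunov asymptotic stability theorem, arXiv:2611.25694.

\bibitem{Zacher} R. Zacher, Maximal regularity of type $L_p$ for abstract parabolic Volterra equations, {\it J. Evol. Equ.}, 5(2005), 79--103.

\end{thebibliography}
\end{document}
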